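\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}

\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ld}[1]{\mathrm{ld}(#1)}
\newcommand{\sck}[1]{\mathrm{sc}_k(#1)}

\title{A Short Proof of the $5/2$ Bound for Online\\ Two-Dimensional Vector Packing with Advice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nilsson and Vujovic gave a polynomial time online strategy $A_k$ that reads $O(\log n)$ bits of advice and packs any sequence $\sigma$ of $n$ two-dimensional vectors into at most $\frac52|\OPT(\sigma)|+1$ bins, where $k\geq640$ is an even constant. Their proof depends on a long case analysis. We replace it by a greedy argument of a few lines and obtain a self-contained proof of the same bound, for the same strategy, for every even constant $k\geq500$.
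\end{abstract}

\section{Introduction}\label{sec:intro}

In bin packing, items of size at most one are to be distributed over as few unit bins as possible. In \emph{vector packing}, an item has a size in each of several dimensions, and the capacity of a bin must be respected in all of them. The problem is \emph{online} if every item has to be given its final bin before the next one is seen. In two dimensions, Garey \emph{et al.}~\cite{GGJY} showed that \textsc{FirstFit} has asymptotic competitive ratio $27/10$, and Balogh \emph{et al.}~\cite{BBDEL} proved a lower bound slightly above~$2$ for all deterministic online strategies.

A strategy may do better if it is given a little information, \emph{advice}, about the input. Boyar \emph{et al.}~\cite{BKLL} showed that $O(\log n)$ bits suffice for ratio $3/2$ in one dimension, and Nilsson and Vujovic~\cite[Theorem~4]{NV} obtained ratio $5/2$ for arbitrary two-dimensional vectors, also with $O(\log n)$ bits. Their strategy $A_k$ rounds all but the shortest vectors up to a grid of width $1/k$ and reserves space for them in advance. Rounding to constantly many item types goes back to Fernandez de la Vega and Lueker~\cite{FL}, and its combination with reserved space and \textsc{FirstFit} appears for one dimension in~\cite{BKLL}.

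The difficulty is to bound the cost of the rounding. Nilsson and Vujovic~\cite[Lemma~5.1]{NV} show that the rounded contents of one bin fit in two bins and a half bin. They sort the vectors, follow the partial sums until these leave the unit square, and go through a nested case analysis with about ten branches. We know of no other proof. Repacking bins to make room for rounding is also a theme in offline vector packing; see Bansal \emph{et al.}~\cite{BEK} and Kulik \emph{et al.}~\cite{KMS}.

\subsection{Our Results}

We give a short proof of the theorem of Nilsson and Vujovic. The new step is Lemma~\ref{lem:split}: fill two bins greedily, starting from the vectors with a coordinate above $1/2$, and whatever is left over fits in a half bin. The reason is a volume argument of the kind familiar from \textsc{FirstFit}. The two bins must reject a leftover vector in \emph{different} coordinates, and this leaves little room for the other leftovers in either coordinate.

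The strategy, the target of two bins and a half bin, and the use of the parity of $k$ are taken from~\cite{NV}. The division of the final proof according to whether a short vector opens a bin follows~\cite{BKLL,NV}. When one does, we measure the rounding error relative to the load, which gives the theorem for all even $k\geq500$. This includes the range $k\geq640$ stated in~\cite{NV}. (The estimate $9/10-80/k$ for the load used there reaches the required value $4/5$ only when $k\geq800$.) Our proofs do not rely on any cited result.

\section{Preliminaries}\label{sec:prel}

The input is a sequence $\sigma$ of $n$ vectors $v=(v_x,v_y)\in[0,1]^2$. All coordinates are non-negative, so $\|v\|_1=v_x+v_y$ and $\|v\|_\infty=\max\{v_x,v_y\}$. Collections of vectors are multisets, and $s(B)$ denotes the sum of the vectors in~$B$. We say that $B$ \emph{fits in a bin} if $\|s(B)\|_\infty\leq1$, and that it \emph{fits in a half bin} if $\|s(B)\|_\infty\leq1/2$. A \emph{packing} divides the vectors into parts that each fit in a bin. We write $A(\sigma)$ for the packing made by a strategy $A$ and $\OPT(\sigma)$ for an optimal packing. Their numbers of bins are $|A(\sigma)|$ and $|\OPT(\sigma)|$.

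We work in the advice-on-tape model~\cite{BKKKM}, where the strategy may read bits prepared by an oracle that sees all of~$\sigma$. An integer between $0$ and $n$ can be transmitted in a self-delimiting code with $O(\log n)$ bits.

The \emph{load} of $B$ is $\ld{B}=\sum_{v\in B}\|v\|_1$. No bin has load above~$2$, and therefore
\begin{equation}\label{eq:load}
\ld{\sigma}\leq2\,|\OPT(\sigma)|.
\end{equation}

\section{A Short Analysis of the Strategy for General Vectors}\label{sec:main}

We recall the strategy $A_k$ from~\cite{NV}. The \emph{$k$-scaled} vector $\sck{v}$ is obtained by rounding each coordinate of $v$ up to the nearest positive multiple of $1/k$. Each coordinate grows by at most $1/k$, and the result is one of $k^2$ grid points in $[0,1]^2$. A vector $v$ is \emph{short} if $\|v\|_\infty\leq40/k$ and \emph{long} otherwise. The long vectors of $\sigma$ form the sequence $\sigma_L$, and their scaled versions form $\sck{\sigma_L}$.

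The advice states how often each grid point occurs in $\sck{\sigma_L}$. From it, $A_k$ computes the packing $\OPT\big(\sck{\sigma_L}\big)$ and opens its bins, treating each scaled vector in them as a \emph{reservation}. The \emph{virtual load} of a bin is its current load plus the $L_1$-norms of its unused reservations. An arriving vector $v$ is served as follows.
\begin{itemize}
\item If $v$ is long, it takes the first unused reservation equal to $\sck{v}$.
\item If $v$ is short, it goes into the first bin with virtual load at most $1-\|v\|_1$, or into a new bin if there is no such bin.\footnote{One could instead test coordinate by coordinate whether $v$ fits with the vectors and unused reservations of the bin. The analysis is the same, since it only uses that a bin rejecting $v$ has virtual load above $1-\|v\|_1$.}
\end{itemize}
Both rules maintain that the vectors and unused reservations of a bin together fit in it, so the packing is feasible. As the advice is exact, every long vector finds a reservation and every reservation is eventually used.

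\medskip
Call a vector $u$ \emph{big} if $\|u\|_\infty>1/2$. The following lemma takes the place of the case analysis.

\begin{lemma}\label{lem:split}
Let $S$ be a finite collection of vectors in $[0,1]^2$ such that $\|s(S)\|_\infty\leq5/4$ and at most two of the vectors are big. Then $S$ can be packed into two bins and one half bin.
\end{lemma}

\begin{proof}
Take two bins $P$ and $Q$ and put the big vectors in different ones. Add further vectors to $P$ or $Q$, in any order, until none fits in either. Let $H$ be the vectors left over.

Consider any $u\in H$. Each of $s(P)+u$ and $s(Q)+u$ exceeds $1$ in some coordinate. It cannot be the same coordinate: since $u$ is not big, $s(P)+s(Q)+u$ would exceed $2-1/2>5/4$ there. So $s(P)+s(Q)+u$ exceeds $1$ in both coordinates. Subtracting it from $s(S)$ gives
\[
\|s(H)-u\|_\infty<1/4\qquad\text{for every }u\in H.
\]
If $H$ has at most one member, it fits in a half bin because it contains no big vector. Otherwise take two members $u$ and $u'$. Then $u$ is one of the terms of $s(H)-u'$, and hence
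\[
\|s(H)\|_\infty\leq\|s(H)-u\|_\infty+\|s(H)-u'\|_\infty<1/2.\qedhere
\]
\end{proof}

We apply this to each bin of an optimal packing.

\begin{lemma}\label{lem:scale}
If $k$ is even, then $\big|\OPT\big(\sck{\sigma_L}\big)\big|\leq\frac52|\OPT(\sigma)|+\frac12$.
\end{lemma}

\begin{proof}
Let $B$ be a bin of $\OPT(\sigma)$ and let $S$ consist of the scaled versions of its long vectors. Since $\ld{B}\leq2$ and long vectors have $L_1$-norm above $40/k$, there are at most $k/20$ of them. Thus $\|s(S)\|_\infty\leq1+1/20<5/4$. In each coordinate, at most one vector of $B$ exceeds $1/2$. Since $k$ is even, $1/2$ is a multiple of $1/k$ and scaling creates no new big vector. So $S$ has at most two big vectors, and Lemma~\ref{lem:split} applies.

With $N=|\OPT(\sigma)|$, this packs $\sck{\sigma_L}$ into $2N$ bins and $N$ half bins. Joining the half bins in pairs leaves $2N+\lceil N/2\rceil\leq5N/2+1/2$ bins.
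\end{proof}

It remains to account for the short vectors.

\begin{theorem}\label{thm:main}
Let $k\geq500$ be an even constant. On every sequence $\sigma$ of $n$ vectors in $[0,1]^2$, the strategy $A_k$ reads $O(\log n)$ bits of advice, runs in polynomial time, and satisfies
\[
|A_k(\sigma)|\leq\frac52\,|\OPT(\sigma)|+1.
\]
\end{theorem}

\begin{proof}
If no short vector opens a bin, then $|A_k(\sigma)|=\big|\OPT\big(\sck{\sigma_L}\big)\big|$ and Lemma~\ref{lem:scale} gives the bound.

Otherwise, the last bin is opened by a short vector $v$. At that moment every other bin has virtual load above $1-\|v\|_1\geq1-80/k\geq21/25$. Each reservation that is still unused is later taken by a long vector $w$, and $\|w\|_1>40/k$ implies
\[
\|\sck{w}\|_1\leq\|w\|_1+\frac2k<\frac{21}{20}\,\|w\|_1.
\]
Every bin except the last therefore ends with load above $\frac{20}{21}\cdot\frac{21}{25}=\frac45$. By Inequality~(\ref{eq:load}),
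\[
\frac45\big(|A_k(\sigma)|-1\big)\leq\ld{\sigma}\leq2\,|\OPT(\sigma)|,
\]
which is again the claimed bound.

The advice consists of $k^2$ integers between $0$ and $n$, and so has $O(\log n)$ bits. For the running time, note that $\sck{\sigma_L}$ has at most $(n+1)^{k^2}$ distinct submultisets. The optimal number $f(M)$ of bins for such a submultiset $M$ satisfies $f(\emptyset)=0$ and, for $M\neq\emptyset$,
\[
f(M)=1+\min\big\{f(M\setminus T)\;:\;\emptyset\neq T\subseteq M,\ T\text{ fits in a bin}\big\}.
\]
Tabulating $f$, together with a minimizing $T$ for each $M$, yields $\OPT\big(\sck{\sigma_L}\big)$ in polynomial time, as $k$ is constant. After that, each vector is served by one scan of the bins and their reservations.
\end{proof}

An example from~\cite{NV} shows that the factor $5/2$ cannot be lowered for~$A_k$. For $0<\epsilon<1/(3k)$, the vectors $(1/2-2\epsilon,\epsilon)$, $(1/2+\epsilon,\epsilon)$ and $(\epsilon,1-2\epsilon)$ fill one bin exactly, so $N$ copies of each have an optimal packing with $N$ bins. They scale to $(1/2,1/k)$, $(1/2+1/k,1/k)$ and $(1/k,1)$. Among these, only two copies of the first can share a bin, and $A_k$ opens $2N+\lceil N/2\rceil$ bins.

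\section{Conclusions}\label{sec:conc}

The repacking behind the $5/2$ bound needs only two facts about a scaled bin: it overflows by at most $1/4$, and it holds at most two big vectors. Once the big vectors are separated, every greedy way of filling two bins succeeds. Since the bound is tight for $A_k$, a smaller ratio with logarithmic advice would require a different strategy, a question that we have not addressed here.

{\small
\begin{thebibliography}{9}

\bibitem{BBDEL}
J.~Balogh, J.~B\'ek\'esi, G.~D\'osa, L.~Epstein, and A.~Levin.
Online bin packing with cardinality constraints resolved.
arXiv:1608.06415, 2016.

\bibitem{BEK}
N.~Bansal, M.~Eli\'a\v{s}, and A.~Khan.
Improved approximation for vector bin packing.
In \emph{Proc.\ SODA}, 2016.

\bibitem{BKKKM}
H.-J.~B\"ockenhauer, D.~Komm, R.~Kr\'alovi\v{c}, R.~Kr\'alovi\v{c}, and T.~M\"omke.
On the advice complexity of online problems.
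In \emph{Proc.\ ISAAC}, 2009.

\bibitem{BKLL}
J.~Boyar, S.~Kamali, K.~S.~Larsen, and A.~L\'opez-Ortiz.
Online bin packing with advice.
\emph{Algorithmica}, 74:507--527, 2016. arXiv:1212.4016.

\bibitem{FL}
W.~Fernandez de la Vega and G.~S.~Lueker.
Bin packing can be solved within $1+\epsilon$ in linear time.
\emph{Combinatorica}, 1:349--355, 1981.

\bibitem{GGJY}
M.~R.~Garey, R.~L.~Graham, D.~S.~Johnson, and A.~C.-C.~Yao.
Resource constrained scheduling as generalized bin packing.
\emph{Journal of Combinatorial Theory, Series~A}, 21:257--298, 1976.

\bibitem{KMS}
A.~Kulik, M.~Mnich, and H.~Shachnai.
Improved approximations for vector bin packing via iterative randomized rounding.
In \emph{Proc.\ FOCS}, 2023. arXiv:2205.12828.

\bibitem{NV}
B.~J.~Nilsson and G.~Vujovic.
Online two-dimensional vector packing with advice.
arXiv:2204.10322, 2022.

\end{thebibliography}
}

\end{document}
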